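\documentclass[10pt, reqno]{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\floor}[1]{\lfloor#1\rfloor}
\renewcommand{\Pr}{\operatorname{P}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\pto}{\xrightarrow{P}}
\newcommand{\eind}{\stackrel{d}{=}}

\begin{document}

\title[Exact conditions for maxima of linear processes]
{Exact conditions for functional convergence of maxima of linear processes with i.i.d.~heavy-tailed innovations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study partial maxima of linear processes with i.i.d.~regularly varying innovations and random coefficients independent of the innovations, assuming only that the defining series converges almost surely. We find a necessary and sufficient condition for Skorohod $M_1$ convergence to the mixed extremal process known to appear under moment assumptions. We also determine the innovation laws for which this condition is automatic; they include all laws with tail index $\alpha>2$. For coefficients dominated by a random multiple of a fixed sequence, we give a corresponding criterion without independence. Finally, under a nondegeneracy assumption and a mild assumption on the lighter tail of the innovations, we characterize all scalings that lead to a nonzero functional limit.
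\end{abstract}

\maketitle

\section{Introduction}\label{intro}

Let $(Z_i)$ be i.i.d.~random variables with balanced regularly varying tails of index $\alpha>0$, and choose $a_n$ so that $n\Pr(|Z_1|>a_n)\to1$. By a classical theorem of Lamperti~\cite{La64}, their running maximum, rescaled by $n$ in time and by $a_n$ in space, converges to an extremal process. We are interested in the same question for the linear process
\begin{equation}\label{e:X}
X_i=\sum_{j=0}^{\infty}C_jZ_{i-j},\qquad i\in\mathbb Z .
\end{equation}
Write $X_m^*=\max\{X_1,\ldots,X_m\}$ for $m\ge1$, put $X_0^*=X_1$, and let
$$M_n(t)=a_n^{-1}X^*_{\floor{nt}},\qquad t\in[0,1].$$

For deterministic coefficients, extremes of \eqref{e:X} were described by Rootz\'en~\cite{Ro78} in the stable case, and by Davis and Resnick~\cite{DaRe85} when $\sum_j|C_j|^\delta<\infty$ for some $\delta<\alpha$, $\delta\le1$. Mikosch and Samorodnitsky~\cite{MiSa00}, Lemmas A.3 and A.4, found the tail of $X_0$ under weaker assumptions. They allow $\delta\le2$ for centered innovations, and $\delta=\alpha\le 2$ for certain innovation laws. Basrak, Planini\'c and Soulier~\cite{BPS18}, Section 3.3, proved point process convergence for $\delta<\alpha$, $\delta\le2$, with centered innovations if $\delta>1$. Tails of series with random coefficients are treated in Hult and Samorodnitsky~\cite{HuSa08} and Kulik and Soulier~\cite{KuSo20}.

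Our starting point is the main theorem of Krizmani\'c~\cite{Kr20}. It states that, for random coefficients independent of the innovations,
\begin{equation}\label{e:conv}
M_n(\,\cdot\,)\dto M(\,\cdot\,)
\end{equation}
in the Skorohod $M_1$ topology, where $M$ is the mixed extremal process defined in \eqref{e:M} below. That theorem assumes $\sum_j\E|C_j|<\infty$ if $\alpha>1$. If $\alpha\le1$ it assumes $\sum_j\E|C_j|^\delta<\infty$ for some $\delta<\alpha$, and if $\alpha<1$ also for some exponent in $(\alpha,1)$. Versions for vector-valued processes and weakly dependent innovations were later obtained in Krizmani\'c~\cite{Kr22a,Kr22b}. All these results give sufficient conditions.

In this paper we keep real i.i.d.~innovations and find the exact condition. Let the coefficients be independent of the innovations, and suppose only that the series \eqref{e:X} converges a.s. Theorem~\ref{t:main} characterizes \eqref{e:conv} for every $\alpha>0$, with no moment, summability, centering or symmetry assumption. When the two tails of $Z_1$ are of the same order, the condition is
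\begin{equation}\label{e:abs}
\sum_{k=0}^\infty H\Big(a_n\Big/\max_{k<j\le k+n}|C_j|\Big)\pto0,
\qquad\text{where } H(x)=\Pr(|Z_1|>x).
\end{equation}
It depends on the positions of the coefficients as well as on their sizes, so no summability condition of the above kind can replace it (Remark~\ref{r:example}). Theorem~\ref{t:laws} identifies the innovation laws for which every convergent linear process satisfies \eqref{e:conv}. Theorem~\ref{t:dep} allows the coefficients to depend on the innovations in an arbitrary way, provided they are dominated by a random multiple of a fixed sequence, and gives the exact condition on that sequence.

Theorem~\ref{t:general} describes what happens, for independent coefficients, when \eqref{e:conv} fails. It assumes that $M(1)>0$ a.s., and that the two tails of $Z_1$ are of the same order or one of them has a finite moment of order above $\alpha$. Under an explicit normalization depending on the coefficients, $X_n^*$ then always has a Fr\'echet limit. Functional convergence holds along a set of integers of logarithmic density one, and this cannot be improved to natural density one. The theorem also characterizes the deterministic scalings that give a nonzero functional limit.

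Approximation by finite order processes, the usual route to \eqref{e:conv}, is not valid in this generality. Instead we compare $X_i$ with the largest term of its series, using truncation and an exponential inequality in the manner of Fuk and Nagaev~\cite{FuNa71}. Several other ingredients have precedents. Balan, Jakubowski and Louhichi~\cite{BJL16} characterized finite-dimensional convergence of partial sums by conditions resembling \eqref{e:abs}, with sums of coefficients in place of maxima. For $\alpha<2$ the condition in Theorem~\ref{t:laws} is a submultiplicativity property, used in~\cite{MiSa00} as a sufficient condition for tail asymptotics. The normalization in Theorem~\ref{t:general} is an analogue of the one used by Samorodnitsky~\cite{Sa04} for stable processes. The proof of Theorem~\ref{t:dep} uses the mixing argument of R\'enyi~\cite{Ren58}.

Section~\ref{S:Pre} collects the facts we need about linear processes, extremal processes and the $M_1$ topology. The limit theorems are stated and proved in Section~\ref{S:FLT}.

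\section{Preliminaries}\label{S:Pre}

\emph{Regular variation}. Throughout the paper $(Z_i)_{i\in\mathbb Z}$ are i.i.d.~copies of a random variable $Z$ such that
\begin{equation}\label{e:RV}
H(x):=\Pr(|Z|>x)=x^{-\alpha}L(x),\qquad
\lim_{x\to\infty}\frac{\Pr(Z>x)}{H(x)}=p=1-r,
\end{equation}
with $\alpha>0$, $L$ slowly varying and $p\in[0,1]$. The constants $a_n>0$ satisfy $nH(a_n)\to1$. They are regularly varying with index $1/\alpha$, so $\log a_n\sim\alpha^{-1}\log n$. By Potter's bounds (Bingham et al.~\cite{BGT}, Theorem 1.5.6), for all $\beta\in(0,\alpha)$ and $y_0>0$ there is a constant $K$ such that
\begin{equation}\label{e:Potter}
H(uy)\le Ku^{-\beta}H(y),\qquad u\ge1,\ y\ge y_0 .
\end{equation}
Put $v(y)=\E[1\wedge(Z/y)^2]$ and note that $v\ge H$. We write $x^\pm=(\pm x)\vee0$, and use the conventions $x/0=\infty$ for $x>0$ and $H(\infty)=v(\infty)=0$. An empty maximum of nonnegative numbers is zero.

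\emph{Linear processes}. Call a real sequence $c=(c_j)_{j\ge0}$ \emph{admissible} if $\sum_jc_jZ_{-j}$ converges a.s., not necessarily absolutely. We set $c_j=0$ for $j<0$ and $\|c\|=\sup_j|c_j|$. If $C=(C_j)$ is independent of $(Z_i)$, then by Fubini's theorem \eqref{e:X} converges a.s.~if and only if $C$ is a.s.~admissible.

\begin{lem}\label{l:adm}
A sequence $c$ is admissible if and only if the series
\begin{equation}\label{e:three}
\sum_j v(1/|c_j|)\qquad\text{and}\qquad\sum_j\E\big[c_jZ1_{\{|c_jZ|\le1\}}\big]
\end{equation}
converge. In that case $\sum_j|c_j|^\beta<\infty$ for all $\beta>\alpha$, the function $T(x)=\sum_jH(x/|c_j|)$ is finite on $(0,\infty)$, and $T(x)=O(x^{-\beta})$ as $x\to\infty$ for all $\beta<\alpha$.
\end{lem}

\begin{proof}
Sufficiency follows from the three-series theorem. Conversely, let $c$ be admissible. The same theorem shows that $T$ is finite, that the second series in \eqref{e:three} converges, and that $\sum_jc_j^2\operatorname{Var}Z^{(1/|c_j|)}<\infty$, where $Z^{(y)}=Z1_{\{|Z|\le y\}}$ and zero coefficients are omitted. Since $T(1)<\infty$ we have $c_j\to0$. The first series in \eqref{e:three} therefore converges provided
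$$\liminf_{y\to\infty}\frac{\operatorname{Var}Z^{(y)}}{\E(Z^{(y)})^2}>0.$$
If $\E Z^2<\infty$, this holds because $Z$ is not constant. If $\E Z^2=\infty$, the ratio tends to one, because $\E|Z^{(y)}|\le s+[H(s)\E(Z^{(y)})^2]^{1/2}$ for every $s>0$. The remaining claims follow from $T(1)<\infty$, using $y^{-\beta}=o(H(y))$ for $\beta>\alpha$ and \eqref{e:Potter} with $y_0=1/\|c\|$.
\end{proof}

\emph{Extremal processes}. Let $W$ be the standard $\alpha$-Fr\'echet extremal process on $[0,1]$ (Resnick~\cite{Re87}, Section 4.3). It is nondecreasing and c\`adl\`ag, starts at zero and has no fixed discontinuities. For $0=t_0<\cdots<t_d$, the vector $(W(t_l))_{1\le l\le d}$ is distributed as the successive maxima of independent variables with distribution functions $\exp\{-(t_l-t_{l-1})x^{-\alpha}\}$, $x>0$. Put
$$c_\pm=\sup_jc_j^\pm,\qquad\theta(c)=pc_+^\alpha+rc_-^\alpha,\qquad\Theta=\theta(C),$$
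and, taking $W$ independent of $C$, define
\begin{equation}\label{e:M}
M(\,\cdot\,)=\Theta^{1/\alpha}W(\,\cdot\,).
\end{equation}
If $W'$ and $W''$ are copies of $W$, and $C,W',W''$ are independent, then conditioning on $C$ gives
\begin{equation}\label{e:M2}
M\eind C_+p^{1/\alpha}W'\vee C_-r^{1/\alpha}W''.
\end{equation}
This is the form in which the limit appears in~\cite{Kr20}.

\emph{The Skorohod $M_1$ topology}. All functional convergence below takes place in the space $D_\uparrow[0,1]$ of nondecreasing c\`adl\`ag functions with the $M_1$ topology. In this space $x_n\to x$ if and only if $x_n(t)\to x(t)$ on a dense set containing $0$ and $1$ (Whitt~\cite{Wh02}, Corollary 12.5.1). Hence evaluation at $t$ is continuous at $x$ if $t=1$ or if $x$ is continuous at $t$, and the map $(s,x)\mapsto sx$ is continuous for $s\ge0$.

\begin{lem}\label{l:fidi}
For random elements of $D_\uparrow[0,1]$, convergence of all finite-dimensional distributions implies convergence in distribution.
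\end{lem}

\begin{proof}
The restrictions to $\mathbb Q\cap[0,1]$ converge in distribution in $\mathbb R^{\mathbb Q\cap[0,1]}$. By Skorohod's representation theorem we may assume that they converge a.s. The paths are recovered from their restrictions by right-continuity, and the above criterion shows that they converge a.s.
\end{proof}

\section{Functional limit theorems}\label{S:FLT}

We begin with three auxiliary results in which the coefficients form a deterministic admissible sequence $c$. The first compares $X_i^+$ with
$$Y_i=\sup_{j\ge0}\,(c_jZ_{i-j})^+ .$$
Write $Y_m^*=\max_{1\le i\le m}Y_i$.

\begin{prop}\label{p:jump}
If $c$ is admissible, then $\Pr(|X_0^+-Y_0|>x)=O(x^{-\beta})$ as $x\to\infty$ for every $\beta<2\alpha$, and
\begin{equation}\label{e:XY}
a_n^{-1}\max_{0\le m\le n}|X_m^*-Y_m^*|\pto0 .
\end{equation}
\end{prop}

\begin{proof}
Fix $\gamma\in(0,\alpha\wedge1)$. For $x\ge1$ put $\zeta_j=c_jZ_{-j}$ and $\zeta_{j,x}=\zeta_j1_{\{|\zeta_j|\le x\}}$. By Lemma~\ref{l:adm} there is a constant $K$ such that
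\begin{align*}
\sum_j\E\zeta_{j,x}^2&\le\sum_jv(1/|c_j|)+\int_1^x2uT(u)\,du\le Kx^{2-\gamma},\\
\sum_j\E|\zeta_{j,x}-\zeta_{j,1}|&\le T(1)+\int_1^xT(u)\,du\le Kx^{1-\gamma}.
\end{align*}
Since $\sum_j\E\zeta_{j,1}$ converges, so does $\sum_j\E\zeta_{j,x}$, and for large $x$ the modulus of this sum is at most $x$.

The variables $\eta_j=(\zeta_{j,x}-\E\zeta_{j,x})/x$ are independent and centered, with $|\eta_j|\le2$ and $\sum_j\E\eta_j^2\le Kx^{-\gamma}$. Expanding the exponential gives $\E e^{\pm\lambda\eta_j}\le1+e^{2\lambda}\E\eta_j^2$ for $\lambda\ge0$. With $\lambda=(\gamma/2)\log x$, Fatou's lemma yields $\E\exp(\pm\lambda\sum_j\eta_j)\le e^K$. Put $\kappa=4\alpha/\gamma$. By Markov's inequality, for large $x$,
\begin{equation}\label{e:small}
\Pr\Big(\Big|\sum_j\zeta_{j,x}\Big|>(\kappa+1)x\Big)\le2e^{K-\lambda\kappa}=2e^Kx^{-2\alpha}.
\end{equation}
By independence, the probability that $|\zeta_j|>x$ for two or more indices $j$ is at most $T(x)^2$.

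Suppose that neither this event nor the one in \eqref{e:small} occurs. Let $\zeta$ be the unique term of modulus greater than $x$, or $\zeta=0$ if there is none. Then $|X_0^+-\zeta^+|\le(\kappa+1)x$ and $|Y_0-\zeta^+|\le x$. Therefore
$$\Pr\big(|X_0^+-Y_0|>(\kappa+2)x\big)\le2e^Kx^{-2\alpha}+T(x)^2,$$
and the first claim follows from Lemma~\ref{l:adm}.

Taking $\beta\in(\alpha,2\alpha)$ we get $n\Pr(|X_0^+-Y_0|>\epsilon a_n)\to0$ for every $\epsilon>0$. Since
$$|X_m^*-Y_m^*|\le|X_1|+\max_{1\le i\le n}|X_i^+-Y_i|,\qquad 0\le m\le n,$$
relation \eqref{e:XY} follows by stationarity.
\end{proof}

The innovation $Z_{-k}$ enters $X_1,\ldots,X_m$ with the coefficients $c_{k+1},\ldots,c_{k+m}$. This leads us to define, for $x>0$ and $m\ge1$,
\begin{equation}\label{e:LR}
\Lambda_m(x)=\sum_{k\in\mathbb Z}\Pr\Big(\max_{k<j\le k+m}(c_jZ)>x\Big),\qquad
R_m(x)=\sum_{k\ge0}\Pr\Big(\max_{k<j\le k+m}(c_jZ)>x\Big),
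\end{equation}
with $\Lambda_0=R_0=0$. Both quantities are nondecreasing in $m$ and nonincreasing in $x$. The sum $R_m$ is the part of $\Lambda_m$ that comes from innovations preceding the sample.

\begin{lem}\label{l:Lambda}
Let $c$ be admissible and $x>0$. Then $m\mapsto\Lambda_m(x)$ is concave, with increments at most $T(x)$. Moreover, for $t\in(0,1]$,
\begin{equation}\label{e:present}
\Lambda_{\floor{nt}}(a_nx)-R_{\floor{nt}}(a_nx)\to\theta(c)\,t\,x^{-\alpha}.
\end{equation}
\end{lem}

\begin{proof}
The random set $J=\{j:c_jZ>x\}$ is finite, and $\Lambda_m(x)$ is the expected number of $k$ for which $(k,k+m]$ meets $J$. If $J=\{j_1<\cdots<j_s\}$ is nonempty, this number equals
\begin{equation}\label{e:gaps}
m+\sum_{l=2}^s\min\{m,\,j_l-j_{l-1}\},
\end{equation}
which is concave in $m\ge0$. Hence $\Lambda_m(x)$ is concave, and its increments are at most $\Lambda_1(x)\le T(x)$. Next,
$$\Lambda_m(x)-R_m(x)=\sum_{l=0}^{m-1}\Pr\Big(\max_{0\le j\le l}(c_jZ)>x\Big).$$
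Each term is at most $\Pr(c_+Z>x)+\Pr(-c_-Z>x)$. Since $c_j\to0$, equality holds for all $l$ beyond an index depending only on $c$. Now \eqref{e:present} follows from \eqref{e:RV}.
\end{proof}

\begin{prop}\label{p:Poisson}
Let $c$ be admissible, let $n\to\infty$ through any infinite set of positive integers, and let $b_n>0$ satisfy $\liminf b_n/a_n>0$.
\begin{itemize}
\item[(i)] For every $x>0$ we have $\Pr(Y_n^*\le b_nx)-e^{-\Lambda_n(b_nx)}\to0$. In particular, if $\Lambda_n(b_nx)\to x^{-\alpha}$ for all $x>0$, then $X_n^*/b_n\dto W(1)$.
\item[(ii)] If $\vartheta\ge0$ and $\Lambda_{\floor{nt}}(b_nx)\to\vartheta tx^{-\alpha}$ for all $t\in(0,1]$ and $x>0$, then $X^*_{\floor{n\,\cdot}}/b_n\dto\vartheta^{1/\alpha}W$.
\end{itemize}
\end{prop}

\begin{proof}
Fix $0=t_0<\cdots<t_d=1$ and $x_1,\ldots,x_d>0$, and put $x_0=\min_{l\ge1}x_l$. Let $I_l$ be the set of integers in $(nt_{l-1},nt_l]$, and define
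$$A_{k,l}(x)=\Big\{\max_{i\in I_l}(c_{i+k}Z_{-k})>b_nx\Big\},\qquad
\pi_k=\Pr\Big(\bigcup_{l=1}^dA_{k,l}(x_l)\Big).$$
We have $\pi:=\sup_k\pi_k\le H(b_nx_0/\|c\|)\to0$ and $s:=\sum_k\pi_k<\infty$. If $\pi\le1/2$, then $e^{-s(1+\pi)}\le\prod_k(1-\pi_k)\le e^{-s}$, and these two bounds differ by at most $\pi$. By independence of the innovations,
\begin{equation}\label{e:prod}
\Pr\Big(\max_{i\in I_l}Y_i\le b_nx_l,\ 1\le l\le d\Big)=\prod_{k}(1-\pi_k)=\exp\Big(-\sum_k\pi_k\Big)+o(1).
\end{equation}
The case $d=1$, together with \eqref{e:XY}, gives (i).

Under the assumption of (ii), the bound on increments in Lemma~\ref{l:Lambda} gives
$$\sum_k\Pr(A_{k,l}(x))=\Lambda_{|I_l|}(b_nx)\to\vartheta(t_l-t_{l-1})x^{-\alpha}.$$
For any events $A_l$, the function $\sum_l1_{A_l}-1_{\bigcup_lA_l}=(\sum_l1_{A_l}-1)^+$ does not decrease when the events are enlarged. Since $A_{k,l}(x_l)\subseteq A_{k,l}(x_0)$, we obtain
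$$0\le\sum_{l=1}^d\Lambda_{|I_l|}(b_nx_l)-\sum_k\pi_k\le\sum_{l=1}^d\Lambda_{|I_l|}(b_nx_0)-\Lambda_n(b_nx_0)\to0 .$$
Thus \eqref{e:prod} converges to $\prod_l\exp\{-\vartheta(t_l-t_{l-1})x_l^{-\alpha}\}$. Taking successive maxima, the finite-dimensional distributions of $Y^*_{\floor{n\,\cdot}}/b_n$ converge to those of $\vartheta^{1/\alpha}W$. Relation \eqref{e:XY} and Lemma~\ref{l:fidi} finish the proof.
\end{proof}

We can now prove the main theorem. For random coefficients, $\Lambda_m(x)$ and $R_m(x)$ denote the random variables obtained by evaluating the functions of $c$ in \eqref{e:LR} at $c=C$.

\begin{thm}\label{t:main}
Let $(Z_i)$ be i.i.d.~and satisfy \eqref{e:RV}, and let $(C_j)$ be independent of $(Z_i)$ and such that the series \eqref{e:X} converges a.s. Then $M_n\dto M$ in $D_\uparrow[0,1]$ with the $M_1$ topology if and only if
\begin{equation}\label{e:cond}
R_n(a_nx)\pto0\qquad\text{for every }x>0 .
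\end{equation}
Condition \eqref{e:abs} implies \eqref{e:cond}, and the two are equivalent if $pr>0$.
\end{thm}

\begin{proof}
Assume \eqref{e:cond}. Every subsequence has a further subsequence along which, a.s., $R_n(a_nx)\to0$ for all rational $x>0$. By monotonicity, $R_{\floor{nt}}(a_nx)\to0$ then holds for all $t\in(0,1]$ and $x>0$. By \eqref{e:present} and Proposition~\ref{p:Poisson}(ii), along this subsequence the conditional law of $M_n$ given $C=c$ converges to the law of $\theta(c)^{1/\alpha}W$, for almost every $c$. Dominated convergence gives $M_n\dto M$ along the subsequence, and hence along the whole sequence.

Conversely, assume $M_n\dto M$ and fix $x>0$. Relation \eqref{e:XY} holds conditionally on $C$, hence unconditionally, so $Y_n^*/a_n\dto M(1)$. Thus
$$\Pr(Y_n^*\le a_nx)\to\E e^{-\Theta x^{-\alpha}}.$$
On the other hand, Proposition~\ref{p:Poisson}(i), relation \eqref{e:present} and dominated convergence give
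$$\Pr(Y_n^*\le a_nx)=\E e^{-\Theta x^{-\alpha}-R_n(a_nx)}+o(1).$$
Subtracting, we find $\E[e^{-\Theta x^{-\alpha}}(1-e^{-R_n(a_nx)})]\to0$. Since $\Theta<\infty$ a.s., this implies \eqref{e:cond}.

Finally, denote the series in \eqref{e:abs} by $\overline R_n$. All arguments of $H$ in it are at least $a_n/\|C\|$. Hence \eqref{e:RV}, applied term by term, shows that a.s., for all large $n$,
$$R_n(a_nx)\le2x^{-\alpha}\,\overline R_n\qquad\text{and}\qquad R_n(a_n)\ge\tfrac12(p\wedge r)\,\overline R_n .$$
This proves the last assertion.
\end{proof}

For many innovation laws condition \eqref{e:cond} follows from the mere existence of the process. The next theorem identifies these laws.

\begin{thm}\label{t:laws}
Let $(Z_i)$ be i.i.d.~and satisfy \eqref{e:RV}, and consider the condition
\begin{equation}\label{e:U}
\sup_{x,y\ge1}\frac{H(xy)}{H(x)v(y)}<\infty .
\end{equation}
\begin{itemize}
\item[(i)] If \eqref{e:U} holds, then $M_n\dto M$ for every sequence $(C_j)$ independent of $(Z_i)$ for which \eqref{e:X} converges a.s.
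\item[(ii)] If \eqref{e:U} fails, there is a deterministic admissible sequence for which $M_n(1)\pto\infty$ along a subsequence.
\end{itemize}
\end{thm}

\begin{proof}
(i) Suppose $H(xy)\le H(x)h(y)$ for all $x,y\ge1$, and put $h(\infty)=0$. Let $c$ be admissible, and take $q$ so large that $|c_j|\le1$ for $j>q$. An index $j\ge1$ lies in $j\wedge n$ of the intervals $(k,k+n]$, $k\ge0$. Hence, for large $n$,
\begin{equation}\label{e:union}
\overline R_n\le\sum_{j\ge1}(j\wedge n)H(a_n/|c_j|)\le q^2H(a_n/\|c\|)+nH(a_n)\sum_{j>q}h(1/|c_j|).
\end{equation}
Under \eqref{e:U} we may take for $h$ a multiple of $v$, and the last series then converges by Lemma~\ref{l:adm}. Letting $n\to\infty$ and then $q\to\infty$ gives $\overline R_n\to0$. So \eqref{e:abs} holds, and Theorem~\ref{t:main} applies.

(ii) Denote the ratio in \eqref{e:U} by $Q(x,y)$. For $x,y\ge1$ we have $Q(x,y)\le1/H(x)$ and $Q(x,y)\le1/v(y)$, so $Q$ can be large only if both $x$ and $y$ are large. Starting from $x_0=1$, we can therefore choose recursively, for $m\ge1$, numbers $x_m\ge x_{m-1}+1$ and $y_m\ge m$ with
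$$\epsilon_mQ(x_m,y_m)\ge2m^2\Big(1+\sum_{l<m}N_l\Big),\quad\text{where}\quad
\epsilon_m=2^{-m}H(x_{m-1}),\quad N_m=\Big\lfloor\frac{\epsilon_m}{v(y_m)}\Big\rfloor .$$
Since $\epsilon_m/v(y_m)\ge2m^2$, we have $N_m\ge\epsilon_m/(2v(y_m))\ge m^2$. It follows that $w_m:=N_mH(x_my_m)$ satisfies
\begin{equation}\label{e:w}
m^2\Big(1+\sum_{l<m}N_l\Big)H(x_m)\le w_m\le\epsilon_m\le2^{-m}.
\end{equation}
Put $n_m=\floor{1/w_m}\ge2$.

Divide the nonnegative integers into consecutive blocks, the $m$th consisting of $N_m$ segments of length $n_m$. On each of these segments let the coefficients be
$$1/y_m,\ -1/y_m,\ 0,\ \ldots,\ 0 .$$
The first series in \eqref{e:three} is at most $2\sum_m\epsilon_m$. The terms of the second tend to zero and cancel in consecutive pairs. So $c$ is admissible.

Fix $u>0$ and let $n_m\le n\le mn_m$. If only the $m$th block were present, then by \eqref{e:gaps} the value of $\Lambda_n(ux_m)$ would be
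$$\big(n+(N_m-1)n_m\big)H(ux_my_m).$$
As $m\to\infty$ this tends to $u^{-\alpha}$ uniformly in $n$, because $N_m\ge m^2$ and $n_mw_m\to1$. Put $K_u=\sup_{z\ge1}H(uz)/H(z)<\infty$. The other blocks increase $\Lambda_n(ux_m)$ by at most
$$2nK_u\sum_{l\ne m}N_lH(x_my_l)\le2nK_u\Big(H(x_m)\sum_{l<m}N_l+\sum_{l>m}\epsilon_l\Big)\le\frac{2K_unw_m}{m^2}\le\frac{2K_u}{m},$$
where we used $\sum_{l>m}\epsilon_l\le H(x_m)$ and \eqref{e:w}. From \eqref{e:w} we also get $nH(x_m)\le1/m$, so $x_m/a_n\to\infty$ uniformly in $n$. Proposition~\ref{p:Poisson}(i) now yields
\begin{equation}\label{e:flat}
X^*_{\nu_m}/x_m\dto W(1)\qquad\text{for any integers }\nu_m\in[n_m,mn_m].
\end{equation}
In particular $M_{n_m}(1)\pto\infty$.
\end{proof}

\begin{rem}\label{r:U}
Condition \eqref{e:U} holds whenever $\alpha>2$, by \eqref{e:Potter} with $\beta=2$ and the bound $v(y)\ge v(1)y^{-2}$ for $y\ge1$. For any $\alpha$ it holds if $L(xy)\le KL(x)L(y)$ for some $K$ and all $x,y\ge1$. This covers the Pareto, Student and non-Gaussian stable laws. For $\alpha<2$, Karamata's theorem gives $v(y)\sim2H(y)/(2-\alpha)$, so \eqref{e:U} is equivalent to this property of $L$. For example, if $\alpha<2$ and $L(x)\sim(\log x)^\gamma$, then \eqref{e:U} holds exactly when $\gamma\ge0$.
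\end{rem}

\begin{rem}
For every innovation law and every $\delta\in(0,\alpha)$, relation \eqref{e:Potter} allows the choice $h(y)=Ky^{-\delta}$ in \eqref{e:union}. In the setting of Theorem~\ref{t:main}, condition \eqref{e:cond} therefore holds if $\sum_j|C_j|^\delta<\infty$ a.s. This recovers the main theorem of~\cite{Kr20}.
\end{rem}

We next remove the independence of coefficients and innovations. Let $\psi_j\ge0$ be constants. Say that $(C_j)$ is \emph{dominated by} $(\psi_j)$ if there is a finite random variable $\Gamma$ such that a.s.~$|C_j|\le\Gamma\psi_j$ for all $j$. The choice $C_j=\psi_j\operatorname{sign}Z_{-j}$ shows that \eqref{e:X} converges a.s.~for all dominated sequences if and only if
\begin{equation}\label{e:absconv}
\sum_j\psi_j|Z_{-j}|<\infty\qquad\text{a.s.}
\end{equation}

\begin{thm}\label{t:dep}
Let $(Z_i)$ be i.i.d.~and satisfy \eqref{e:RV}, and assume \eqref{e:absconv}. Then $M_n\dto M$ holds for every random sequence $(C_j)$ dominated by $(\psi_j)$, whatever its dependence on $(Z_i)$, if and only if
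\begin{equation}\label{e:env}
\sum_{k=0}^\infty H\Big(a_n\Big/\max_{k<j\le k+n}\psi_j\Big)\to0 .
\end{equation}
Here $M$ is as in \eqref{e:M}, with $\Theta$ and $W$ independent.
\end{thm}

\begin{proof}
For necessity, apply Theorem~\ref{t:main} to $(\psi_j)$ and to $(-\psi_j)$. The two values of $R_n(a_n)$ add up to the series in \eqref{e:env}.

Now assume \eqref{e:env}, and put $W_n^\pm(t)=a_n^{-1}\max_{1\le k\le nt}Z_k^\pm$. We first show that, for each $t\in[0,1]$,
\begin{equation}\label{e:red}
M_n(t)-\big(C_+W_n^+(t)\vee C_-W_n^-(t)\big)\pto0 .
\end{equation}
This is clear for $t=0$, so let $t>0$ and $m=\floor{nt}$. Put $\overline\psi_q=\max_{j>q}\psi_j$. Theorem~\ref{t:main}, applied to the innovations $|Z_i|$ and the coefficients $\psi_j1_{\{j>q\}}$, gives
$$\Delta_{n,q}:=a_n^{-1}\max_{1\le i\le n}\sum_{j>q}\psi_j|Z_{i-j}|\dto\overline\psi_qW(1).$$
Replacing $C_j$ by zero for $j>q$ changes $M_n(t)$ by at most $\Gamma\Delta_{n,q}$, and changes $C_\pm$ by at most $\Gamma\overline\psi_q$. Since $\overline\psi_q\to0$ and the sequences $W_n^\pm(t)$ are tight, it suffices to prove \eqref{e:red} when $C_j=0$ for all $j>q$.

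Fix $\epsilon>0$ and let $S=\{k\in[1-q,m]:|Z_k|>\epsilon a_n\}$. Outside an event of probability at most $2qH(\epsilon a_n)+nqH(\epsilon a_n)^2=o(1)$, the set $S$ lies in $[1,m-q]$ and its points are more than $q$ apart. Each $X_i$, $1\le i\le m$, then involves at most one innovation indexed by $S$, so
$$\Big|X_i^+-\max_{k\in S}\,(C_{i-k}Z_k)^+\Big|\le(q+1)\epsilon a_n\|C\| .$$
For $k\in S$ we also have $\max_{1\le i\le m}(C_{i-k}Z_k)^+=C_+Z_k^+\vee C_-Z_k^-$. Consequently the modulus of the difference in \eqref{e:red} is at most $|X_1|/a_n+(q+2)\epsilon\|C\|$. As $\epsilon$ is arbitrary, \eqref{e:red} follows.

Fix $t_1,\ldots,t_d$. The classical Poisson convergence of $\sum_{k\ge1}\delta_{(k/n,Z_k/a_n)}$ (Resnick~\cite{Re87}, Proposition 3.21) gives
$$U_n:=\big(W_n^+(t_l),W_n^-(t_l)\big)_{l\le d}\dto U:=\big(p^{1/\alpha}W'(t_l),r^{1/\alpha}W''(t_l)\big)_{l\le d}.$$
Omitting finitely many fixed innovations changes $U_n$ by $o(1)$ a.s. Hence, for every bounded Lipschitz function $\phi$,
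$$\E[F\phi(U_n)]\to\E F\cdot\E\phi(U)$$
whenever $F$ is a bounded function of finitely many innovations. This extends to every bounded random variable $F$: replace $F$ by its conditional expectation given $(Z_i)$, and approximate the latter in $L^1$ by martingale convergence. Taking for $F$ functions of $(C_+,C_-)$, we get $(C_+,C_-,U_n)\dto(C_+,C_-,U)$ with $U$ independent of $C$. The result now follows from \eqref{e:red}, \eqref{e:M2} and Lemma~\ref{l:fidi}.
\end{proof}

Finally we return to independent coefficients and drop condition \eqref{e:cond}. If $pr=0$, relation \eqref{e:RV} imposes no regularity on the lighter tail, so we assume that
\begin{equation}\label{e:B}
pr>0,\qquad\text{or}\qquad\E(Z^+)^\beta\wedge\E(Z^-)^\beta<\infty\ \text{ for some }\beta>\alpha .
\end{equation}
Define the normalization
$$B_n=\inf\{x\ge1:\Lambda_n(x)\le1\},$$
which is a function of $C$. Recall that $\mathcal N\subseteq\mathbb N$ has logarithmic density one if $\sum_{n\le N,\,n\in\mathcal N}1/n\sim\log N$.

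\begin{thm}\label{t:general}
Let $(Z_i)$ be i.i.d.~and satisfy \eqref{e:RV} and \eqref{e:B}. Let $(C_j)$ be independent of $(Z_i)$ and such that \eqref{e:X} converges a.s.~and $\Theta>0$ a.s. Then the following hold.
\begin{itemize}
\item[(i)] $X_n^*/B_n\dto W(1)$ as $n\to\infty$.
\item[(ii)] There is a nonrandom set $\mathcal N$ of logarithmic density one such that $X^*_{\floor{n\,\cdot}}/B_n\dto W$ as $n\to\infty$ in $\mathcal N$.
\item[(iii)] Let $b_n>0$ be constants. The processes $X^*_{\floor{n\,\cdot}}/b_n$ converge in distribution to a limit that is not a.s.~the zero function if and only if
\begin{equation}\label{e:bn}
b_{2n}/b_n\to2^{1/\alpha}\qquad\text{and}\qquad B_n/b_n\dto\xi
\end{equation}
for some finite random variable $\xi$ with $\Pr(\xi>0)>0$. The limit is then $\xi W$, with $\xi$ and $W$ independent.
\end{itemize}
\end{thm}

\begin{proof}
Put $V_n=X^*_{\floor{n\,\cdot}}/B_n$. In Steps 1--3 we fix an admissible $c$ with $\theta(c)>0$ and work conditionally on $C=c$.

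\emph{Step 1: proof of} (i). We claim that, locally uniformly in $u>0$,
\begin{equation}\label{e:URV}
\sup_{m\ge1}\Big|\frac{\Lambda_m(ux)}{\Lambda_m(x)}-u^{-\alpha}\Big|\to0\qquad\text{as }x\to\infty .
\end{equation}
Write $\Lambda_m=\Lambda_m^++\Lambda_m^-$, where
$$\Lambda_m^\pm(x)=\sum_k\Pr\Big(\pm Z>x\Big/\max_{k<j\le k+m}c_j^\pm\Big).$$
Each term is a tail of $Z$ evaluated at a point not smaller than $x/\|c\|$. If $pr>0$, both tails are regularly varying, and \eqref{e:URV} follows by applying the uniform convergence theorem term by term. If $\E(Z^-)^\beta<\infty$ with $\beta>\alpha$, then $p=1$ and $c_+>0$, so the same argument applies to $\Lambda_m^+$. In that case also
$$\Lambda_m^-(x)\le mx^{-\beta}\E(Z^-)^\beta\sum_j|c_j|^\beta,\qquad\Lambda_m^+(x)\ge m\Pr(c_+Z>x).$$
By Lemma~\ref{l:adm}, $\Lambda_m^-(x)/\Lambda_m^+(x)\to0$ uniformly in $m$, and \eqref{e:URV} holds again. The remaining case is symmetric.

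By \eqref{e:present}, $\liminf B_n/a_n\ge\theta(c)^{1/\alpha}>0$. For $u>1$ and large $n$ we have $\Lambda_n(uB_n)\le1<\Lambda_n(B_n/u)$. Together with \eqref{e:URV} this gives
\begin{equation}\label{e:norm}
\Lambda_n(B_nx)\to x^{-\alpha},\qquad x>0 .
\end{equation}
Proposition~\ref{p:Poisson}(i) now proves (i), both conditionally on $C$ and unconditionally.

\emph{Step 2: a criterion for functional convergence}. By monotonicity and concavity in $m$,
$$\rho_n:=\log\frac{2\Lambda_n(B_n)}{\Lambda_{2n}(B_n)}\in[0,\log2].$$
Suppose $\rho_n\to0$ along a subsequence, so that $\Lambda_{2n}(B_n)\to2$ along it. For $m\le n$, concavity gives
$$\frac mn\Lambda_n\le\Lambda_m\le\Lambda_n-\frac{n-m}{n}(\Lambda_{2n}-\Lambda_n).$$
Evaluating at $B_n$ we get $\Lambda_{\floor{nt}}(B_n)\to t$ for $t\in(0,1]$. By \eqref{e:URV} and Proposition~\ref{p:Poisson}(ii), $V_n\dto W$ along the subsequence.

\emph{Step 3: $\rho_n$ is small on average}. The function $f(n)=\log B_n$ is nonnegative and nondecreasing. By Step 1, $f(n)\ge(\alpha^{-1}+o(1))\log n$, and the bound $\Lambda_n\le nT$ gives $f(n)=O(\log n)$. From $\Lambda_{2n}\le2\Lambda_n$ and \eqref{e:norm} we see that $B_{2n}/B_n$ is bounded. Relations \eqref{e:URV} and \eqref{e:norm} therefore imply $\Lambda_{2n}(B_n)\sim(B_{2n}/B_n)^\alpha$, and so
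\begin{equation}\label{e:rho}
\rho_n=\log2-\alpha\big(f(2n)-f(n)\big)+o(1).
\end{equation}
Since $f(2n)/n\ge f(2n-1)/(2n)+f(2n)/(2n+1)$, we have
\begin{align*}
\sum_{n\le N}\frac{f(2n)-f(n)}n&\ge\sum_{N<m\le2N}\frac{f(m)}{m+1}-\sum_{m\le N}\frac{f(m)}{m(m+1)}\\
&\ge(\log2+o(1))f(N)-O(1)\ \ge\ \Big(\frac{\log2}{\alpha}+o(1)\Big)\log N .
\end{align*}
As $\rho_n\ge0$, it follows from \eqref{e:rho} that $\sum_{n\le N}\rho_n/n=o(\log N)$.

\emph{Step 4: proof of} (ii). Now let $C$ be random. By bounded convergence, $\sum_{n\le N}\E\rho_n/n=o(\log N)$. Choose positive numbers $\epsilon_N\downarrow0$ such that this sum is at most $\epsilon_N^2\log N$ for $N\ge2$, and let $\mathcal N=\{n:\E\rho_n\le\epsilon_n\}$. Then $\sum_{n\le N,\,n\notin\mathcal N}1/n\le\epsilon_N\log N$. Thus $\mathcal N$ has logarithmic density one, and $\rho_n\pto0$ along $\mathcal N$.

Part (ii) is the case $\xi_n=1$ of the following statement. If $\xi_n\ge0$ are functions of $C$, then along any subsequence
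\begin{equation}\label{e:mix}
\xi_n\dto\xi\ \text{ and }\ \xi_n\rho_n\pto0\qquad\Longrightarrow\qquad\xi_nV_n\dto\xi W,
\end{equation}
with $\xi$ and $W$ independent. To prove it, we may pass to a further subsequence and assume $\xi_n\rho_n\to0$ a.s. Fix a realization $c$ with this property, and consider any subsequence along which $\xi_n(c)\to s<\infty$. Along it, conditionally on $C=c$, we have $\xi_nV_n\dto sW$. For $s>0$ this follows from Step 2. For $s=0$ it holds because $\sup_t|V_n(t)|\le(|X_1|+|X_n^*|)/B_n$ is tight by Step 1.

Let $\phi$ be bounded and continuous on $D_\uparrow[0,1]$. The function $G(s)=\E\phi(sW)$ is bounded and continuous, and the preceding argument shows that, for every $K$,
$$\big(\E[\phi(\xi_nV_n)\mid C]-G(\xi_n)\big)1_{\{\xi_n\le K\}}\to0\qquad\text{a.s.}$$
Taking expectations and using tightness of $(\xi_n)$ gives $\E\phi(\xi_nV_n)\to\E G(\xi)$, which is \eqref{e:mix}.

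\emph{Step 5: proof of} (iii). Put $\xi_n=B_n/b_n$, so that $X^*_{\floor{n\,\cdot}}/b_n=\xi_nV_n$. Assume \eqref{e:bn}, and let $\xi_n'=\xi_ne^{-\rho_n/\alpha}$. By \eqref{e:rho}, $\xi_{2n}/\xi_n'\to1$ a.s., so $\xi_n'\dto\xi$. Hence
$$0\le\E\big[e^{-\xi_n}(\xi_n-\xi_n')\big]\le\E e^{-\xi_n'}-\E e^{-\xi_n}\to0 .$$
By tightness of $(\xi_n)$ we get $\xi_n(1-e^{-\rho_n/\alpha})\pto0$. Since $\rho_n\le\log2$, this means $\xi_n\rho_n\pto0$, and \eqref{e:mix} gives $\xi_nV_n\dto\xi W$.

Conversely, suppose $\xi_nV_n\dto V$, where $V$ is not a.s.~zero. By Step 1, the conditional distribution function of $V_n(1)$ converges a.s.~to that of $W(1)$, and the convergence is uniform because the limit is continuous. Hence, for all but countably many $x>0$,
$$\E\exp(-\xi_n^\alpha x^{-\alpha})=\Pr(\xi_nV_n(1)\le x)+o(1)\to\Pr(V(1)\le x).$$
The right side tends to one as $x\to\infty$. The continuity theorem for Laplace transforms therefore gives $\xi_n\dto\xi$ for some finite $\xi$. Applying \eqref{e:mix} along $\mathcal N$ shows that $V\eind\xi W$, and so $\Pr(\xi>0)>0$. Evaluation at $t=1$ and at $t=1/2$ now yields
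$$X_n^*/b_n\dto\xi W(1),\qquad X_n^*/b_{2n}\dto\xi W(1/2)\eind2^{-1/\alpha}\xi W(1).$$
Since $\xi W(1)$ is nondegenerate, the convergence of types theorem (Resnick~\cite{Re87}, Proposition 0.2) gives $b_{2n}/b_n\to2^{1/\alpha}$.
\end{proof}

\begin{rem}\label{r:an}
Under the assumptions of Theorem~\ref{t:general}, relation \eqref{e:norm} and monotonicity give $e^{-\Lambda_n(a_n)}-e^{-(B_n/a_n)^\alpha}\to0$ a.s. Also, $M_n$ cannot converge to zero, by part (i) and $\liminf B_n/a_n>0$. So part (iii) and \eqref{e:present} show that $M_n$ converges in distribution if and only if $\Theta+R_n(a_n)$ converges in distribution to a finite variable $\Theta'$. The limit is then $(\Theta')^{1/\alpha}W$, with independent factors.
\end{rem}

\begin{rem}\label{r:example}
This limit can differ from $M$. Let $\alpha<2$ and let $Z$ be symmetric with $H(x)\sim x^{-\alpha}/\log x$. Put $c_{m^2}=(m\log m)^{-1/\alpha}$ for $m\ge2$, and $c_j=0$ for all other $j$. This sequence is admissible, since $v(1/c_{m^2})$ is of order $1/(m\log^2m)$. The largest coefficient in an interval is the first nonzero one, so
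\begin{align*}
R_n(a_n)&=\frac12\sum_{m\ge3}\min\{n,2m-1\}\,H(a_n/c_{m^2})+o(1)\\
&=\frac{1+o(1)}2\sum_{m\ge3}\frac{\min\{1,(2m-1)/n\}}{m\log m}\cdot\frac{\log n}{\log n+\log(m\log m)}+o(1).
\end{align*}
The terms with $m\le n$ contribute $o(1)$. Comparing the rest with an integral and substituting $m=n^s$, we get
$$R_n(a_n)\to\frac12\int_1^\infty\frac{ds}{s(1+s)}=\frac{\log2}2 .$$
By Remark~\ref{r:an}, $M_n\dto(\theta(c)+\frac12\log2)^{1/\alpha}W$. If the zeros are deleted from $c$, then $\theta(c)$ is unchanged but $R_n\le T$, and Theorem~\ref{t:main} gives the limit $\theta(c)^{1/\alpha}W$. Thus two sequences with the same nonzero terms, in the same order, can produce different limits.
\end{rem}

\begin{rem}
The exceptional set in Theorem~\ref{t:general}(ii) cannot be removed. Take any law that satisfies \eqref{e:B} but not \eqref{e:U}, such as the one in Remark~\ref{r:example}, and the coefficients constructed in Theorem~\ref{t:laws}(ii). By \eqref{e:flat} and Theorem~\ref{t:general}(i), $B_n\sim x_m$ uniformly for $n\in[n_m,mn_m]$. Hence $V_n(1/2)$ converges to $W(1)$, and not to $W(1/2)$, along the intervals $[2n_m,mn_m]$. Any set along which $V_n\dto W$ meets only finitely many of these intervals, and so has lower natural density zero. Moreover $B_{2n_m}/B_{n_m}\to1$, which is incompatible with \eqref{e:bn}. For this process no scaling constants $b_n$ give a nonzero functional limit along the whole sequence, although $X_n^*/B_n$ has a Fr\'echet limit.
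\end{rem}

\end{document}
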